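# The Corrected Orthant-Based Method with Truncated Steps Takes $2^{\Theta(n^2)}$ Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd, Chin, Nocedal and Oztoprak introduced a corrective mechanism for selecting an orthant face in $\ell_1$-regularized optimization. We ask how often this mechanism can select the same face when each step aims at the exact subspace minimizer and is truncated at the boundary of the face. If the smooth term is strongly convex, we show that the method terminates within $(4\cdot 3^n+3)^n$ iterations, whatever the data and the starting point. The bound holds for every selection rule that yields nonzero steps. We also construct ill-conditioned quadratic problems, and starting points, for which the corrected method takes $2^{\Omega(n^2)}$ iterations, although there are only $3^n$ faces. The construction uses the corrective mechanism to evaluate an arbitrary layered threshold circuit.

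## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+\mu\|x\|_1, \tag{1.1}$$

where $f$ is differentiable and strongly convex and $\mu>0$. Orthant-based methods [1] predict the signs of the solution and minimize a smooth function on the corresponding subspace. Byrd, Chin, Nocedal and Oztoprak [2] improve the prediction by a corrective mechanism: zero variables that move against their predicted signs are fixed at zero, and the subspace problem is solved again. Their corrected block active-set method generates descent directions. They note that it may nevertheless cycle, and they leave the addition of a line search for later study [2, §4.1].

We combine the corrected orthant selection of [2, §5] with the step length of classical active-set methods, which stops at the boundary of the current face. The iterates are then no longer subspace minimizers, so a face can be selected again at a different point. Our question is how many times this can happen, and in particular whether the number is bounded by a function of $n$.

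The question does not arise for methods that release variables only at subspace minimizers, such as that of Lawson and Hanson [12]. They visit each minimizer once and take $2^{O(n)}$ iterations. The exponential lower bounds for the simplex method [10] and for Wolfe's method [5, 6] concern algorithms of this kind. Langlois, Onwunta and Darbon [11] compute projections onto polyhedra by a method that may release constraints at every step. It solves a sign-constrained subproblem exactly, and it never repeats an active set.

Other methods that release variables early risk taking arbitrarily short steps. Wolfe [14] showed that a gradient method can fail in this way, and short steps are identified in [3, §5.3] as the obstacle to analyzing orthant-based methods. Convergence has been secured by adding a soft-thresholding safeguard [9], or a test that restricts when variables are released [4]. We know of no earlier bound in terms of $n$ alone for unrestricted release, and of no earlier iteration lower bound for the method studied here.

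We prove two results. The first is that every rule for selecting faces terminates within $(4\cdot3^n+3)^n$ iterations, provided that subspace problems are solved exactly and the steps are truncated and nonzero (Theorem 3.2). The second is that the corrective mechanism needs $2^{\Omega(n^2)}$ iterations on certain quadratic problems, from suitable starting points (Corollary 5.2). For the lower bound, Section 4 builds a long path whose active sets are chosen by a small circuit, and Section 5 shows that the corrective mechanism can follow any such path. The idea of embedding a computation in a pivoting method is familiar from work on the simplex method [7, 8].

*Notation.* The vector of all ones is $e$, and $\nabla_i f$ is the $i$th partial derivative of $f$. The number of nonzero entries of a sign vector $s\in\{-1,0,1\}^n$ is $|s|$.

## 2 The Corrected Method with Truncated Steps

Each sign vector $s$ defines the orthant face

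$$\Omega(s)=\{x: x_i=0\text{ if }s_i=0,\quad s_ix_i\ge0\text{ otherwise}\}$$

and the subspace problem

$$\min_x\ f(x)+\mu s^Tx\quad\text{subject to}\quad x_i=0\text{ if }s_i=0. \tag{2.1}$$

We call the solution $t(s)$ of (2.1) the *target* of $s$, and write $m(s)$ for the optimal value. The target need not lie in $\Omega(s)$.

We say that $s$ is *admissible* at $x$ if $x\in\Omega(s)$, $t(s)\ne x$, and $s_it_i(s)\ge0$ whenever $x_i=0$. If $s^k$ is admissible at $x^k$, the *truncated step* is

$$x^{k+1}=x^k+\alpha_k\big(t(s^k)-x^k\big), \tag{2.2}$$

where $\alpha_k$ is the largest number in $(0,1]$ for which $x^{k+1}\in\Omega(s^k)$. This step strictly decreases $\phi$.

> **Algorithm 2.1: Corrected Orthant-Based Method with Truncated Steps**
>
> Choose $x^0$. **For** $k=0,1,\dots$, until $x^k$ solves (1.1):
>
> 1. Let $g$ be the minimum norm subgradient of $\phi$ at $x^k$. Set $s_i=\operatorname{sgn}(x_i^k)$ if $x_i^k\neq0$, and $s_i=-\operatorname{sgn}(g_i)$ otherwise.
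> 2. **Repeat** until $V=\emptyset$: compute $t(s)$, let $V=\{i:x_i^k=0,\ s_it_i(s)<0\}$, and set $s_i=0$ for $i\in V$.
> 3. Set $s^k=s$ and take the step (2.2).

A zero variable thus starts with sign $+1$ if $\nabla_if<-\mu$, with sign $-1$ if $\nabla_if>\mu$, and with sign $0$ otherwise. We call one pass through Step 2 a *round*. For quadratic $f$, Steps 1 and 2 are those of the method OBM-COR of [2, §5], and Step 3 replaces its projection. The following lemma adapts the argument of [2, Theorem 4.1].

**Lemma 2.1** *If $x^k$ is not optimal, Step 2 ends with a sign vector that is admissible at $x^k$.*

**Proof.** The loop is finite because $|s|$ decreases, so only $t(s)\ne x^k$ needs proof. Throughout the loop, $g_i=\nabla_if(x^k)+\mu s_i$ whenever $s_i\ne0$. It therefore suffices to show that some $i$ has both $s_i\ne0$ and $g_i\ne0$.

This is true after Step 1. If it is true before a round, then $x^k$ does not solve (2.1), and convexity gives $g^T(t(s)-x^k)<0$. The indices in $V$ contribute positive terms to this sum. Hence some $i\notin V$ contributes a negative term, and this index has $s_i\neq 0$ and $g_i\ne0$ after the round. □

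### 2.1 The role of truncation

No finite bound holds if (2.2) is replaced by an exact line search on $\phi$. Take $\mu=5$, $x=(z,y)\in\mathbb R^3\times\mathbb R$, $T=\operatorname{tridiag}(-1,2,-1)$, and

$$f(z,y)=\tfrac12z^TTz-4e^Tz+\tfrac12(y+e^Tz-4)^2-5y.$$

At $\bar x=(0,0,0,1)$ we have $\nabla f=(-7,-7,-7,-8)$. Near $\bar x$, no point is optimal and every zero variable starts with sign $+1$. The slopes given below are their limits at $\bar x$.

From $z=(0,0,-\delta)$ the target is $(1,3,6,-6)$. The slope of $\phi$ jumps from $-59$ to $1$ when $z_3$ vanishes, so the search stops at $z=(\alpha,3\alpha,0)$ with $\alpha=\delta/(6+\delta)$.

The next trial target has $z=-(\frac32,2,\frac32)$. Thus $z_3$ is corrected, and the target becomes $(-1,-1,0,6)$. The slope is $-11$ at first, $-1$ after $z_1$ vanishes, and $9$ after $z_2$ vanishes. The search stops at $z=(-\delta/(3+2\delta),0,0)$.

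By the symmetry between $z_1$ and $z_3$, this pattern repeats with $\delta$ reduced by a factor of at least three. The whole path has length $O(\delta)$. For small $\delta>0$, the iterates from $(0,0,-\delta,1)$ therefore converge to a point that is not optimal.

## 3 An Upper Bound for Every Selection Rule

The decrease of $\phi$ does not limit the number of visits to a face. We measure progress instead by the signs of the $3^n$ functions

$$G_s(x)=\nabla f(t(s))^Tx+\mu\|x\|_1. \tag{3.1}$$

Since $\nabla_if(t(s))=-\mu s_i$ whenever $s_i\ne0$, the function $G_s$ vanishes on $\Omega(s)$.

Consider any sequence of truncated steps, with $s^k$ admissible at $x^k$. Write $t^k=t(s^k)$ and $m^k=m(s^k)$, and call $(t^k,m^k)$ the *label* of step $k$.

**Lemma 3.1** *Consecutive steps have different labels. Moreover, if $l\ge k+2$, there is a sign vector $s$ with $\operatorname{sgn}G_s(x^k)\ne\operatorname{sgn}G_s(x^l)$.*

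**Proof.** Suppose that $t^{k+1}=t^k=t$. Then $\alpha_k<1$, because $t^{k+1}\ne x^{k+1}$. If $x_i^{k+1}\ne0$, we have $s_i^{k+1}=s_i^k$. If $x_i^{k+1}=0$, admissibility gives $s_i^{k+1}t_i=|t_i|\ge s_i^kt_i$, with strict inequality for an index that blocks step $k$. Hence $m^{k+1}>m^k$, which proves the first claim.

For the second claim, choose $j\in\{k,\dots,l-1\}$ to maximize $m^j$, and let $G=G_{s^j}$. Then $G(x^j)=G(x^{j+1})=0$. For $k\le i<l$, the function $G$ agrees on $\Omega(s^i)$ with the linear function $(\nabla f(t^j)+\mu s^i)^Tx$. Therefore

$$G(x^{i+1})=(1-\alpha_i)G(x^i)+\alpha_i\big(\nabla f(t^j)+\mu s^i\big)^Tt^i.$$

Using $m^j=f(t^j)-\nabla f(t^j)^Tt^j$, we obtain

$$\big(\nabla f(t^j)+\mu s^i\big)^Tt^i=(m^i-m^j)-\big[f(t^i)-f(t^j)-\nabla f(t^j)^T(t^i-t^j)\big].$$

The choice of $j$ and the strict convexity of $f$ now give

$$G(x^{i+1})\le(1-\alpha_i)G(x^i),\qquad k\le i<l, \tag{3.2}$$

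with strict inequality unless steps $i$ and $j$ have the same label.

It follows that the property $G(x^i)\le0$ persists up to $i=l$. So does the property $G(x^i)<0$. Indeed, a step with the same label as step $j$ has $G_{s^i}=G$, and hence starts where $G=0$. A step that starts where $G<0$ therefore satisfies (3.2) strictly.

Suppose that $j\le l-2$. Steps $j$ and $j+1$ have different labels, so $G(x^{j+2})<0$ and hence $G(x^l)<0$. On the other hand $G(x^k)\ge0$, since otherwise $G(x^j)<0$.

Suppose instead that $j=l-1$. Then $G(x^l)=0$. If $G(x^k)\le0$, then $G(x^{j-1})\le0$, and the strict form of (3.2) gives $G(x^j)<0$, which is false. Thus $G(x^k)>0$. □

**Theorem 3.2** *Let $f$ be differentiable and strongly convex. In any sequence of truncated steps with admissible sign vectors, each $s$ is used at most $(2\cdot3^n+1)^{|s|}$ times, and the total number of steps is at most*

$$(4\cdot3^n+3)^n\le3^{n(n+2)}.$$

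*In particular, Algorithm 2.1 reaches the solution of (1.1) within this number of iterations from every starting point.*

**Proof.** We use the standard count of the cells of a hyperplane arrangement. Let $C(r,p)$ be the largest number of sign patterns, zeros included, of $r$ linear functions on $\mathbb R^p$. The points with a given pattern form a convex set. A further nonzero linear function splits such a set into at most three parts, and does so only if its kernel meets the set. Hence

$$C(r,p)\le C(r-1,p)+2C(r-1,p-1).$$

Since $C(0,p)=C(r,0)=1$, induction gives $C(r,p)\le(2r+1)^p$.

Fix $s$. On $\Omega(s)$, all $3^n$ functions (3.1) are linear functions of $|s|$ variables. By Lemma 3.1, two steps that use $s$ are not consecutive, and they start at points of $\Omega(s)$ with different sign patterns. This proves the first bound. Summing over $s$ gives $(1+2(2\cdot3^n+1))^n$. The last statement follows from Lemma 2.1. □

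The theorem also covers the minimization of a strongly convex function $f_0$ subject to $x\ge0$: take $f=f_0-\mu e^Tx$ and $s\in\{0,1\}^n$.

## 4 A Long Path for a Bound Constrained Problem

We first describe the paths that the corrective mechanism will be able to follow.

A *circuit* of size $S$ and depth $L\ge2$ has $S$ nodes in layers $0,\dots,L$. Given $x\in\mathbb R^N$, each node $\nu$ has an output $o_\nu\in\{0,1\}$. A node in layer $0$ outputs $1$ exactly when $\psi_\nu(x)>0$, where $\psi_\nu$ is affine. Any other node outputs $1$ exactly when

$$\theta_\nu+\sum_{\nu'}\omega_{\nu\nu'}o_{\nu'}>0, \tag{4.1}$$

where the sum runs over the preceding layer. We require that the left side of (4.1) be nonzero for all binary arguments. Layer $L$ has $N$ nodes, one for each component of $x$.

A *controlled path* of length $J$ consists of a strictly convex quadratic $f_0$ on $\mathbb R^N$, a circuit, points $x^0,\dots,x^J\ge0$, and sets $W^k\subseteq\{j:x_j^k=0\}$, with two properties for each $k<J$:

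1. We have $x^{k+1}=x^k+\alpha_k(t^k-x^k)$. Here $t^k$ minimizes $f_0$ subject to $x_j=0$ for $j\in W^k$, and $\alpha_k\in(0,1)$ is the largest step that preserves nonnegativity.
2. At $x^k$, node $j$ of the last layer outputs $0$ exactly when $j\in W^k$.

**Theorem 4.1** *For all integers $b,d\ge1$ there is a controlled path of length at least $2^{bd}$ whose circuit has size $O(b+d)$ and depth bounded by an absolute constant.*

The path executes $d$ nested loops of $2^b$ passes each. Each loop keeps its index in a real variable. Once per pass it writes the index in binary on a set of variables shared by all the loops. The rest of this section proves the theorem.

### 4.1 Velocities with priorities

Call $j$ a *leading index* of a subspace $\mathcal L\subseteq\mathbb R^p$ if some vector of $\mathcal L$ has its first nonzero entry in position $j$. Equivalently, the $j$th component of a vector in $\mathcal L$ is not determined by the earlier ones. The next lemma is a simple case of the layered least squares limit [13].

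**Lemma 4.2** *For $a\in\mathbb R^p$ there is a unique $v\in\mathcal L$ with $v_j=a_j$ for all leading indices $j$. As $\epsilon\downarrow0$, the minimizer of $\sum_j\epsilon^j(w_j-a_j)^2$ over $w\in\mathcal L$ tends to $v$.*

**Proof.** For each leading index $j$, choose $q^j\in\mathcal L$ whose first nonzero entry is $q^j_j=1$. These vectors form an echelon basis, which gives the first claim. After division by $\epsilon^j$, the normal equations are

$$(w_j-a_j)+\sum_{i>j}\epsilon^{i-j}q^j_i(w_i-a_i)=0,\qquad j\text{ leading}.$$

This square system for $w\in\mathcal L$ depends continuously on $\epsilon$ and is nonsingular at $\epsilon=0$. □

We call the $a_j$ *natural rates* and $v$ the *priority velocity* on $\mathcal L$. Each variable moves at its natural rate unless the constraints and the earlier variables dictate another.

### 4.2 The nested loops

Set $R=2^b$, $h=6b+1$ and $K=5hR$. The variables, in order of priority, are

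$$\xi=(p_0,\ p_1,u_1,\ \dots,\ p_d,u_d,\ z_1,\dots,z_{2b}).$$

The natural rates are $\rho_i=K^{i-d}\le1$ for $p_i$, $-3$ for $u_i$, and $1$ for $z_j$. Define

$$\tau_i=K(p_{i-1}-h),\qquad \chi(z)=\sum_{j=1}^b2^{b-j}(z_{2j-1}-z_{2j}).$$

Note that $\tau_i$ and $p_i$ have the same natural rate. We impose the bounds $0\le z_j\le1$ and, for each *level* $i=1,\dots,d$, the constraints

$$\begin{aligned}
&A_i:\ u_i\ge0,\qquad B_i:\ u_i\le p_i,\qquad C_i:\ u_i\le h,\\
&D_i:\ e^Tz+p_i+u_i\le3h,\\
&E_i:\ p_i+\tau_i\le4h+5h\chi(z)+Mu_i.
\end{aligned} \tag{4.2}$$

The constant $M$ is chosen below. There are $N=5d+4b$ constraints in all.

A constraint that is tight is *held* until we explicitly release it. A *move* follows the priority velocity on the subspace that preserves the held constraints. To *raise* $z_j$ means to release $z_j\ge0$ and move until $z_j=1$.

Level $i$ is *at rest* if $p_i=u_i=h$ and both $B_i$ and $C_i$ are held. We start with $p_0=h$, $z=0$ and all levels at rest, and call COUNT(1). The call COUNT($d+1$) does nothing.

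> **Procedure COUNT($i$)**
>
> **For** $c=0,\dots,R-1$:
>
> 1. Release $B_i$ and call COUNT($i+1$).
> 2. Move until $D_i$ is tight.
> 3. For each $j$ with $z_j=1$, in increasing order, release $z_j\le1$ and move until $z_j=0$.
> 4. Release $C_i$ and $D_i$. For $j=1,\dots,b$: raise $z_{2j-1}$, and if now $\chi(z)>c$, raise $z_{2j}$.
> 5. Move until $A_i$ is tight.
> 6. Move until $E_i$ is tight.
> 7. Move until $B_i$ is tight.
> 8. Release $A_i$ and $E_i$, and move until $C_i$ is tight.

**Lemma 4.3** *For sufficiently large $M$, this procedure defines a feasible path with at least $R^d$ moves. Every move has positive length. Each released constraint becomes slack at a positive rate, and exactly one new constraint is tight at the end of each move.*

**Proof.** We first compute the path, and then check the constraints that the procedure does not mention.

When COUNT($i$) is called, $p_{i-1}=h$ and $z$ is a vertex of the cube. Levels $i,\dots,d$ are at rest, and each level $j<i$ holds only $C_j$. Hence $p_0,\dots,p_{i-1}$ move at their natural rates during the call. We show by downward induction on $i\le d$ that the call ends with $p_{i-1}=h+1$, with $z$ at a vertex, and with levels $i,\dots,d$ at rest.

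Suppose that pass $c$ begins with $p_i=h$ and $\tau_i=5hc$, as it does for $c=0$. In Steps 1–6, both $p_i$ and $\tau_i$ increase at rate $\rho_i$, so

$$\tau_i-p_i+h=5hc. \tag{4.3}$$

- Step 1 ends with $p_i\le h+1$. Step 2 ends with $p_i=2h-e^Tz>h+1$.
- In Step 3, the held constraint $D_i$ gives the released $z_j$ the rate $-\rho_i$. The step ends with $z=0$ and $p_i=2h$.
- Step 4 is a binary search and ends with $\chi(z)=c$. It takes time at most $2b$, so $u_i\ge h-6b=1$ throughout.
- Steps 4 and 5 together take time $h/3$. They end with $u_i=0$ and $p_i\le7h/3$.
- By (4.3), Step 6 ends with $p_i=5h/2$.
- In Step 7, the held constraint $E_i$ gives $p_i$ the rate $-\rho_i$. The step ends with $p_i=0$ and $\tau_i=5hc+4h$.
- In Step 8, $u_i=p_i$ increases at rate $\rho_i$ to $h$. The pass ends with $\tau_i=5h(c+1)$.

After $R$ passes we have $\tau_i=K$, that is, $p_{i-1}=h+1$. This completes the induction. Level $d$ makes $R^d$ passes in total.

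The bounds on $z$ and the constraints $A_i,B_i,C_i$ are tight only where indicated, by the values just found. The left side of $D_i$ is at most $2b+2h+1<3h$ when level $i$ is at rest or in Step 1. In Steps 4 and 5 it decreases at rate at least $3-1-\rho_i\ge1$. In Steps 6–8 it is at most $2b+5h/2<3h$.

The computed path does not depend on $M$. We may therefore choose $M>2$ so that each $E_i$ is slack whenever $u_i\ge1$. The inequality $u_i<1$ occurs only in Steps 5–8 of level $i$, where $\chi(z)=c$. The slack of $E_i$ is $5h-2p_i+Mu_i$ in Steps 5 and 6, zero in Step 7, and $(M-2)p_i$ in Step 8. Thus $E_i$ is also tight only where indicated.

Finally, slacks are affine along a move, and every released constraint is slack at the end of the next move. Its rate is therefore positive. □

### 4.3 The circuit

We next show that the decisions of the procedure can be read from the point at which a move begins. Let the name of a constraint stand for the statement that it is tight, and define:

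- RESTART$_i$: $B_i$, $C_i$ and $C_{i-1}$ hold, $B_{i-1}$ fails, and $p_{i-1}<h+1-1/(2R)$. For $i=1$, omit the conditions on $B_0$ and $C_0$.
- LOOSE$_i$: none of $A_i,\dots,E_i$ holds.
- CLEAR: some $D_i$ holds.
- OVER: for some $i$, LOOSE$_i$ holds and $\chi(z)-(\tau_i-p_i+h)/(5h)>1/2$.
- NEXT: either CLEAR holds and $z=0$, or some LOOSE$_i$ holds and OVER fails.

The procedure releases a tight constraint exactly under the following conditions.

| Constraint | Condition for release |
|---|---|
| $B_i$ | RESTART$_j$ for some $j\le i$ |
| $z_j\le1$ | CLEAR, and $z_1=\dots=z_{j-1}=0$ |
| $C_i$, $D_i$ | $D_i$, and $z=0$ |
| $z_{2j-1}\ge0$ | NEXT, and ($j=1$ or $z_{2j-3}=1$) |
| $z_{2j}\ge0$ | OVER, $z_{2j-1}=1$, and ($j=b$ or $z_{2j+1}=0$) |
| $A_i$, $E_i$ | $A_i$ and $B_i$ |

To verify the first row, note that the tightness conditions in RESTART$_i$ hold in only three situations:

- at the initial point, for $i=1$;
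- after pass $c$ of level $i$, when $p_{i-1}=h+(c+1)/R$;
- when $D_{i-1}$ is tight, in which case $p_{i-1}>h+1$.

Thus RESTART$_i$ detects the start of the procedure and the end of each nonfinal pass. At those points the nested calls release $B_i,\dots,B_d$ together.

For the other rows, $D_i$ is tight only from the end of Step 2 to the end of Step 3. The statement LOOSE$_i$ holds only after the moves in Step 4, and there OVER means $\chi(z)>c$, by (4.3). Finally, $A_i$ and $B_i$ are both tight only at the end of Step 7.

These formulas use $N$ tightness tests and $2d$ other affine tests. Whenever one of the latter is accompanied by true tightness conditions, it is decided with a margin of at least $1/(2R)$. The formulas consist of $O(b+d)$ conjunctions and disjunctions of possibly negated arguments, nested to constant depth. Each of these is a node of the form (4.1). Copying outputs from one layer to the next increases the size by a constant factor. We obtain a circuit of size $O(b+d)$ and constant depth that identifies the held constraints.

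### 4.4 Realization by a quadratic function

Let $\sigma(\xi)\in\mathbb R^N$ be the vector of slacks. This affine map is injective: the bounds determine $z$, the slacks of $A_i$ and $B_i$ determine $u_i$ and $p_i$, and the slack of $E_1$ then determines $p_0$. Extend it to an affine bijection $x=\sigma(\xi)+Z\zeta$ onto $\mathbb R^N$.

Give the new variables $\zeta$ the highest priority and natural rate zero. For any set of held constraints, the new priority velocity is the old one with zero $\zeta$-components. Indeed, the leading indices among the $\xi$-variables do not change.

Let $a$ be the direction in $x$-space that corresponds to the natural rates. For a direction $w$, let $\|w\|_\epsilon^2$ be the weighted sum of squares of Lemma 4.2, applied to its $(\zeta,\xi)$-components. Define

$$f_0(x)=\tfrac12\|x-\lambda a\|_\epsilon^2.$$

The minimizer of $f_0$ subject to $x_j=0$ for $j\in W$ is $t=\lambda P_Wa$, where $P_W$ is the projection in this norm. By Lemma 4.2, the direction

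$$(t-x)/\lambda=P_Wa-x/\lambda$$

tends to the priority velocity as $\epsilon\downarrow0$ and $\lambda\to\infty$, uniformly for bounded $x$.

Start from the initial slack vector, and let $W^k$ be the successive sets of held constraints. By Lemma 4.3, released constraints have positive limiting rates, and each limiting ratio test has a unique blocking constraint. Induction over the finitely many moves shows that, for small $\epsilon$ and large $\lambda$, the iterates have the same zero components as the points of Lemma 4.3 and are arbitrarily close to them. The step lengths are positive and of order $1/\lambda$, so they lie in $(0,1)$.

Express the tightness tests as $\delta-x_j>0$, where $\delta>0$ is smaller than every positive component of these iterates. The other tests keep their outcomes whenever they matter, because of their margins. The circuit therefore outputs the sets $W^k$. This proves Theorem 4.1. □

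## 5 A Lower Bound for the Corrected Method

We now add variables that are zero at every iterate. Step 1 of Algorithm 2.1 will evaluate the affine tests, and each round of Step 2 will evaluate one layer of the circuit.

**Theorem 5.1** *Consider a controlled path of length $J$ whose circuit has size $S$ and depth $L$, and let $\mu>0$. There are a strictly convex quadratic $f$ in $n=S+L+1$ variables and a starting point for which Algorithm 2.1 performs at least $J$ iterations. The first $N$ components of its iterates are $x^0,\dots,x^J$, and each of these $J$ iterations has $L+1$ rounds.*

**Proof.** The variables are $x\in\mathbb R^N$, a vector $v$ and a scalar $y$. The components of $x$ represent layer $L$. The vector $v$ consists of $L$ *timers* $\kappa_1,\dots,\kappa_L$, followed by one variable for each node in layers $0,\dots,L-1$, in the order of the layers. Let $Q_0$ be the Hessian of $f_0$ and $\bar x$ its unconstrained minimizer.

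*An ideal loop.* We give each component of $v$ and $x$ an equation that expresses it through earlier components of $v$. Initially an arbitrary subset of the layer-0 variables is free, together with all other variables. In each round $r=1,\dots,L$, the free variables are computed from their equations and the others are zero. Variables with negative values then cease to be free.

We choose the timers so that

$$\kappa_\ell=1\ \text{ for }r<\ell,\qquad \kappa_\ell=-1\ \text{ for }r=\ell,\qquad \kappa_\ell=0\ \text{ for }r>\ell. \tag{5.1}$$

To achieve this, let $\kappa_\ell$ equal $-1$ plus a linear combination of the earlier timers. Their values in rounds $1,\dots,\ell-1$ form a nonsingular triangular matrix, and they all vanish in round $\ell$. Suitable coefficients therefore exist. For the same reason, every function $\beta(r)$ on $\{1,\dots,L\}$ is a linear combination of the timers, which we denote by $\beta$.

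The remaining equations are

$$\begin{aligned}
v_\nu&=\kappa_1 &&\text{in layer }0,\\
v_\nu&=\beta_\nu-\sum_{\nu'}\omega_{\nu\nu'}v_{\nu'} &&\text{in layer }\ell,\ \ 0<\ell<L,\\
x_j&=\bar x_j+\beta_j-\sum_{\nu'}\omega_{j\nu'}v_{\nu'}+\sum_{\nu\text{ in layer }0}(Q_0^{-1}\nabla\psi_\nu)_j\,v_\nu &&\text{in layer }L.
\end{aligned} \tag{5.2}$$

For a node in layer $\ell$ with $0<\ell<L$, set $\beta_\nu(\ell)=\theta_\nu$, $\beta_\nu(\ell+1)=-1$, and $\beta_\nu(r)=0$ for later rounds. In layer $L$, set $\beta_j(L)=\theta_j-\bar x_j$. Proceeding layer by layer, choose the values for $r<\ell$ so large that all variables of layer $\ell$ are positive before round $\ell$, for each of the finitely many initial free sets.

Suppose that the free layer-0 variables are those with output $1$. We claim that in round $\ell$, each variable of layer $\ell-1$ equals minus the output of its node. This is true for $\ell=1$. If it is true for $\ell$, then each variable of layer $\ell$ takes the value of the left side of (4.1) in that round. For $\ell=L$ we use here that layer 0 has already been removed, since $L\ge2$.

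A variable of layer $\ell$ therefore stays free exactly when its output is $1$, while all remaining variables of layer $\ell-1$ are removed. If $\ell<L$, the survivors equal $-1$ in round $\ell+1$. This proves the claim. After round $L$, no component of $v$ is free, and $x_j$ is free exactly when its output is $1$. Every free variable is nonzero in every round.

*The objective.* Write the equations as $Hv=w$ and $x=\bar x+Uv$. The matrix $H$ is unit lower triangular, and $w$ is zero outside the timer components. Let $I_0$ index the layer-0 components of $v$, and define

$$F(x,v,y)=f_0(x-Uv)+\frac\gamma2\sum_i\epsilon^i(Hv-w)_i^2-\sum_{\nu\in I_0}\psi_\nu(\bar x)v_\nu+\frac12\eta^2, \tag{5.3}$$

where

$$\eta=y+e^Tx+\sum_{i\notin I_0}v_i-\bar y.$$

The parameters $\epsilon$, $\gamma$ and $\bar y$ are chosen below. The function $F$ is strictly convex, because $(x,v,y)\mapsto(x-Uv,Hv,\eta)$ is invertible.

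Minimize $F$ with $x$ and $y$ free and with some components of $v$ fixed at zero. The minimizer has $x=\bar x+Uv$ and $\eta=0$, and $v$ minimizes the two middle terms of (5.3). As $\gamma\to\infty$, the effect of the linear term vanishes. By Lemma 4.2, applied to the span of the free columns of $H$, the result tends as $\epsilon\downarrow0$ to the values of the ideal loop. We fix $\epsilon$ small and then $\gamma$ large, so that all signs agree with those of the ideal loop.

Now set

$$f=\vartheta F-\mu(e^Tx+e^Tv+y),\qquad\vartheta>0.$$

For nonnegative sign vectors, the subspace problem (2.1) minimizes $F$. In Step 1, a zero variable receives sign $+1$ if its partial derivative of $F$ is negative. It receives sign $0$ if that derivative lies in $[0,2\mu/\vartheta]$.

*The iterates.* Define $y^0=1$ and

$$y^{k+1}=(1-\alpha_k)y^k+\alpha_k(\bar y-e^Tt^k).$$

At the point $(x^k,0,y^k)$ we have

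$$\eta=(1+e^Tx^0-\bar y)\prod_{i<k}(1-\alpha_i).$$

Since every $\alpha_i<1$, these values tend to $-\infty$ as $\bar y\to\infty$. Choose $\bar y$ so large that, for all $k<J$, we have $\bar y-e^Tt^k>0$ and all partial derivatives of $F$ outside $I_0$ are negative at this point. In particular $y^k>0$, and the point is not optimal.

For $\nu\in I_0$, column $\nu$ of $U$ is $Q_0^{-1}\nabla\psi_\nu$. The second term of (5.3) has zero derivative with respect to $v_\nu$ at $v=0$, because $v_\nu$ appears in no timer equation. Hence, at $v=0$,

$$\frac{\partial F}{\partial v_\nu}=-\nabla\psi_\nu^T(x-\bar x)-\psi_\nu(\bar x)=-\psi_\nu(x).$$

Choose $\vartheta$ so that $\vartheta|\psi_\nu(x^k)|\le2\mu$ for all $\nu$ and $k$.

At $(x^k,0,y^k)$, Step 1 now gives sign $0$ to the layer-0 variables with output $0$, and sign $+1$ to all other variables. The first $L$ rounds of Step 2 reproduce the ideal loop. Every removal is permitted, because $v=0$ and $x_j^k=0$ for $j\in W^k$.

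Round $L+1$ has the target $(t^k,0,\bar y-e^Tt^k)$. It requires no correction, since $\alpha_k>0$ implies $t_j^k\ge0$ whenever $x_j^k=0$. The variable $y$ does not block the step. The step length is therefore $\alpha_k$, and the next iterate is $(x^{k+1},0,y^{k+1})$. The theorem follows by induction on $k$. □

**Corollary 5.2** *Let $I(n)$ be the largest number of iterations of Algorithm 2.1 over all strictly convex quadratics $f$ on $\mathbb R^n$ and all starting points. There is a constant $c_0>0$ such that, for all sufficiently large $n$,*

$$2^{c_0n^2}\le I(n)\le3^{n(n+2)}.$$

*The largest number of times that a single face is selected in one run is also $2^{\Theta(n^2)}$.*

**Proof.** Theorems 4.1 and 5.1, with $b=d$, give at least $2^{d^2}$ iterations in $O(d)$ variables. To reach any larger dimension, add variables that start at zero and contribute $\frac12x_i^2$ to $f$. These variables are never released. Since there are $3^n$ faces, one of them is selected at least $3^{-n}2^{c_0n^2}$ times. The upper bounds follow from Theorem 3.2. □

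## 6 Final Remarks

With exact subspace solves and truncated steps, the corrective mechanism of [2] gives a finite method without a safeguard. It can therefore serve as the inner solver for the strictly convex models in [2, §6.1]. Its worst case, $2^{\Theta(n^2)}$ iterations, exceeds the $2^{O(n)}$ bound for methods that release variables only at subspace minimizers. Up to the constant in the exponent, no admissible selection rule is worse. Long correction loops are not the cause, since each iteration along our path uses a bounded number of rounds.

The lower bound uses widely separated weights and a particular starting point, so it does not conflict with the good numerical behavior reported in [2, 9]. We have not determined the worst case for a bounded condition number, or the best constant in the exponent. The upper bound relies on exact targets through (3.2), and we do not know whether a comparable bound holds for inexact subspace solves.
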